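# On a Short Convergence Proof for Mann Viscosity Subgradient Extragradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, Ceng, Petruşel and Yao introduced two Mann viscosity algorithms for finding a common fixed point of finitely many strict pseudocontractions that also solves a variational inequality. The operator of the inequality is Lipschitzian, pseudomonotone, and sequentially weakly continuous on the feasible set. Assuming that a common solution exists, and under conditions on the parameters, they proved that the iterates $x_n$ converge strongly to the solution of a hierarchical variational inequality if and only if $x_n-x_{n+1}\to0$ and $\{x_n-f(x_n)\}$ is bounded, where $f$ is the viscosity contraction. We give a short, self-contained proof, based on a single estimate that is used twice. It does not need the operator to be bounded on the feasible set, it allows any contraction $f$, and it uses fewer conditions on the parameters.

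**Keywords:** subgradient extragradient method; pseudomonotone variational inequality; strict pseudocontraction; viscosity approximation; strong convergence

**MSC:** 47H05; 47H09; 47H10; 47J25

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the metric projection onto $C$. A mapping $S:H\to H$ is said to be:

(i) *$L$-Lipschitzian* if $\|Su-Sv\|\le L\|u-v\|$ for all $u,v\in H$, and a *contraction* if $L<1$;

(ii) *sequentially weakly continuous on $C$* if $w_n\in C$ and $w_n\rightharpoonup w$ imply $Sw_n\rightharpoonup Sw$;

(iii) *pseudomonotone* if $\langle Su,v-u\rangle\ge0$ implies $\langle Sv,v-u\rangle\ge0$ for all $u,v\in H$;

(iv) a *$\zeta$-strict pseudocontraction*, where $\zeta\in[0,1)$, if $B=I-S$ satisfies
$$\langle Bu-Bv,u-v\rangle\ge\tfrac{1-\zeta}{2}\|Bu-Bv\|^2\quad\forall u,v\in H.\tag{1}$$

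For $A:H\to H$, we write $\mathrm{VI}(C,A)$ for the set of $z\in C$ such that $\langle Az,y-z\rangle\ge0$ for all $y\in C$.

The subgradient extragradient method of Censor, Gibali and Reich [1] approximates a point of this set with one projection onto $C$ and one onto a half-space per iteration. Kraikaew and Saejung [2] obtained strong convergence by adding a Halpern step, and Thong and Hieu [3] studied inertial versions with a line search. In 2019, Ceng, Petruşel and Yao [4] combined these devices with Moudafi's viscosity method [5] and a cyclic family of strict pseudocontractions. Their proof has four steps: an induction for boundedness, a residual estimate, a separate recursive estimate, and a passage to the limit. The same layout is used in later work, such as that of Tan, Liu and Qin [6] on a monotone operator and one demicontractive mapping.

In this paper, we prove Theorems 1 and 2 of [4] with three simplifications.

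- **The induction is removed.** Since $f$ is a contraction, boundedness of $\{x_n-f(x_n)\}$ already gives boundedness of $\{x_n\}$.
- **One estimate replaces two.** We leave the viscosity cross terms unestimated until the residuals are known to vanish. They then combine into one term with coefficient $\delta_n$. In [4] they are estimated beforehand, which causes the long recursion and the restriction $(1-2\delta)\delta_n>\gamma_n$.
- **Weak limits are identified with one fixed perturbation.** Following Vuong [7], the proof in [4] perturbs a test point using an auxiliary null sequence, a further choice of indices and normalized vectors $Au_m/\|Au_m\|^2$. We keep Vuong's idea of perturbing the test point, but use only the direction $Az$, where $z$ is the weak limit.

The other ingredients are known, and we include their short proofs. Lemma 1(a) is Minty's lemma for pseudomonotone operators [8]. Lemma 1(b), and the averaging and demiclosedness properties used below, belong to the standard theory of strict pseudocontractions [9,10]. Lemma 2 is a case of Xu's lemma [11], and Lemma 3 is the usual estimate for the method [1,3,4].

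Without proof we use only Banach's contraction principle and basic Hilbert space facts. These include the characterization of $P_Cx$ as the point of $C$ with $\langle x-P_Cx,P_Cx-y\rangle\ge0$ for all $y\in C$, and the inequality
$$\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle.\tag{2}$$

**Lemma 1.** *Let $A:H\to H$ be continuous and pseudomonotone, and let $T:H\to H$ be a $\zeta$-strict pseudocontraction.*

*(a) A point $z\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.*

*(b) A point $z\in H$ lies in $\mathrm{Fix}(T)$ if and only if $\langle y-Ty,y-z\rangle\ge\frac{1-\zeta}{2}\|y-Ty\|^2$ for all $y\in H$.*

*In particular, both sets are closed and convex.*

**Proof.** Necessity follows from pseudomonotonicity in (a) and from (1) in (b). For sufficiency in (a), replace $y$ by $z+t(y-z)$, divide by $t$ and let $t\downarrow0$. For sufficiency in (b), take $y=z$. The last assertion holds because the inequalities are affine in $z$. □

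**Lemma 2.** *Let $s_n,t_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_nb_n$, where $t_n\to0$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

**Proof.** Fix $\varepsilon>0$. For large $n$ we have $t_n\le1$ and $b_n\le\varepsilon$, so $(s_{n+1}-\varepsilon)_+\le e^{-t_n}(s_n-\varepsilon)_+$. Hence $\limsup s_n\le\varepsilon$. □

## 2. Main Results

We begin by recalling the first algorithm of [4].

**Algorithm 1**

**Initial Step:** Choose $x_0,x_1\in H$, $\gamma>0$ and $l,\mu\in(0,1)$.

**Iteration Steps:** For $n\ge1$, proceed as follows.

*Step 1.* Set $v_n=x_n+\sigma_n(x_n-x_{n-1})$. Let $\ell_n$ be the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $u_n=P_C(v_n-\ell_nAv_n)$ satisfies
$$\ell_n\|Av_n-Au_n\|\le\mu\|v_n-u_n\|.\tag{3}$$

*Step 2.* With $C_n=\{v\in H:\langle v_n-\ell_nAv_n-u_n,u_n-v\rangle\ge0\}$, set
$$h_n=P_{C_n}(v_n-\ell_nAu_n),\qquad z_n=(1-\alpha_n)h_n+\alpha_nf(x_n).$$

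*Step 3.* Set
$$x_{n+1}=\beta_nx_n+\gamma_nh_n+\delta_nT_nz_n.\tag{4}$$

The following hypotheses are in force throughout this section.

**(H1)** $T_1,\dots,T_N:H\to H$ are $\zeta$-strict pseudocontractions, and $T_{n+N}=T_n$ for $n\ge1$. If their constants differ, $\zeta$ is the largest one.

**(H2)** $A:H\to H$ is $L$-Lipschitzian, pseudomonotone, and sequentially weakly continuous on $C$, and $\Omega:=\bigcap_{k=1}^N\mathrm{Fix}(T_k)\cap\mathrm{VI}(C,A)\neq\emptyset$.

**(H3)** $f:H\to H$ is a contraction with constant $\delta\in[0,1)$.

**(H4)** $\alpha_n\in(0,1)$ and $\sigma_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sup\frac{\sigma_n}{\alpha_n}<\infty,$$
$$\beta_n+\gamma_n+\delta_n=1,\qquad\gamma_n\ge(\gamma_n+\delta_n)\zeta,\qquad\inf\delta_n>0.$$

All of these follow from the hypotheses of [4]. That paper also requires that $A(C)$ be bounded, $f(H)\subset C$, $\delta<\frac12$, $\liminf\beta_n>0$, and that $(1-2\delta)\delta_n-\gamma_n$ be bounded below by a positive constant. We use none of these five conditions.

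**Lemma 3.** *The line search terminates, and $\inf\ell_n>0$. With $D_n:=\|v_n-u_n\|^2+\|u_n-h_n\|^2$,*
$$\|h_n-p\|^2\le\|v_n-p\|^2-(1-\mu)D_n\quad\forall p\in\Omega.\tag{5}$$

**Proof.** Every trial step not exceeding $\mu/L$ passes the test (3), so $\ell_n\ge\min\{\gamma,l\mu/L\}$.

We now omit the index $n$. Since $p\in C\subset C_n$, $h\in C_n$ and $u\in C$, the projection property, the definition of $C_n$ and Lemma 1(a) give, respectively,
$$\langle v-\ell Au-h,h-p\rangle\ge0,\qquad\langle v-\ell Av-u,u-h\rangle\ge0,\qquad\ell\langle Au,u-p\rangle\ge0.$$
Adding these and using (3), we obtain
$$2\langle v-h,h-p\rangle+2\langle v-u,u-h\rangle\ge2\ell\langle Av-Au,u-h\rangle\ge-\mu D.$$
The left side equals $\|v-p\|^2-\|h-p\|^2-D$. □

**Lemma 4.** *Suppose that $x_{n+1}-x_n$, $v_n-x_n$, $u_n-x_n$, $z_n-x_n$ and $z_n-T_nz_n$ tend to $0$. If $x_{n_i}\rightharpoonup z$, then $z\in\Omega$.*

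**Proof.** Fix $k$, put $B=I-T_k$, and choose $m_i\in\{n_i,\dots,n_i+N-1\}$ with $T_{m_i}=T_k$. Then $z_{m_i}\rightharpoonup z$ and $Bz_{m_i}\to0$. Applying (1) to $z_{m_i}$ and $z$ and passing to the limit gives $0\ge\frac{1-\zeta}{2}\|Bz\|^2$. Thus $T_kz=z$.

Next, $u_{n_i}\rightharpoonup z$, so $z\in C$ and $Au_{n_i}\rightharpoonup Az$. If $Az=0$, then $z\in\mathrm{VI}(C,A)$. Otherwise, fix $y\in C$ and $t>0$, and put $y_t=y+tAz$. The projection property of $u_n$ and (3) yield
$$\ell_n\langle Au_n,y-u_n\rangle\ge-(1+\mu)\|v_n-u_n\|\,\|y-u_n\|.$$
Since $\inf\ell_n>0$, it follows that
$$\liminf_{i\to\infty}\langle Au_{n_i},y_t-u_{n_i}\rangle\ge t\|Az\|^2>0.$$
By pseudomonotonicity, $\langle Ay_t,y_t-u_{n_i}\rangle\ge0$ for large $i$. Letting $i\to\infty$ and then $t\downarrow0$ gives $\langle Ay,y-z\rangle\ge0$. By Lemma 1(a), $z\in\mathrm{VI}(C,A)$. □

**Theorem 1.** *Assume (H1)–(H4). The hierarchical variational inequality*
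$$\langle(I-f)x^*,x^*-\omega\rangle\le0\quad\forall\omega\in\Omega\tag{6}$$
*has a unique solution $x^*\in\Omega$, and the sequence generated by Algorithm 1 satisfies*
$$x_n\to x^*\quad\Longleftrightarrow\quad x_n-x_{n+1}\to0\ \text{ and }\ \sup_{n\ge1}\|x_n-f(x_n)\|<\infty.$$

**Proof.** By Lemma 1, $\Omega$ is closed and convex. Thus (6) says that $x^*$ is a fixed point of the contraction $P_\Omega f$, which gives existence and uniqueness. The implication $\Rightarrow$ follows from the continuity of $f$.

For the converse, put $p=x^*$, $s_n=\|x_n-p\|^2$ and $e_n=f(x_n)-h_n$, so that $z_n=h_n+\alpha_ne_n$. The sequence $\{x_n\}$ is bounded, because
$$(1-\delta)\|x_n-p\|\le\|x_n-f(x_n)\|+\|f(p)-p\|.$$
Moreover, $\|v_n-x_n\|=\sigma_n\|x_n-x_{n-1}\|=o(\alpha_n)$, and hence
$$\|v_n-p\|^2=s_n+o(\alpha_n).\tag{7}$$
By (5), $\{h_n\}$ is bounded, and therefore so are $\{e_n\}$ and $\{z_n\}$.

**Step 1. The basic estimate.** Put $\lambda_n=\delta_n/(\gamma_n+\delta_n)$ and $y_n=z_n-\lambda_n(z_n-T_nz_n)$. By (H4), $\lambda_n\le1-\zeta$, so Lemma 1(b) gives
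$$\|y_n-p\|^2\le\|z_n-p\|^2-\lambda_n(1-\zeta-\lambda_n)\|z_n-T_nz_n\|^2\le\|z_n-p\|^2.$$
The update (4) reads $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n-\alpha_n\gamma_ne_n$. Set
$$g_n=(1-\beta_n)(z_n-p)-\gamma_n(x_{n+1}-p).$$
We apply (2) and the convexity of $\|\cdot\|^2$, then (2) to $z_n=h_n+\alpha_ne_n$, and finally (5) and (7):
$$\begin{aligned}s_{n+1}&\le\beta_ns_n+(1-\beta_n)\|z_n-p\|^2-2\alpha_n\gamma_n\langle e_n,x_{n+1}-p\rangle\\&\le\beta_ns_n+(1-\beta_n)\|h_n-p\|^2+2\alpha_n\langle e_n,g_n\rangle\\&\le s_n-(1-\beta_n)(1-\mu)D_n+2\alpha_n\langle e_n,g_n\rangle+o(\alpha_n).\end{aligned}\tag{8}$$

**Step 2. The residuals vanish.** Since $\{x_n\}$ is bounded and $x_n-x_{n+1}\to0$, we have $s_n-s_{n+1}\to0$. Also, $\{\langle e_n,g_n\rangle\}$ is bounded and $1-\beta_n\ge\inf_m\delta_m>0$. Hence (8) forces $D_n\to0$. Consequently, each of $v_n,u_n,h_n,z_n$ equals $x_n+o(1)$ in norm. By (4),
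$$\delta_n(T_nz_n-x_n)=(x_{n+1}-x_n)-\gamma_n(h_n-x_n)\to0,\tag{9}$$
so $z_n-T_nz_n\to0$. By Lemma 4, every weak subsequential limit of the bounded sequence $\{x_n\}$ lies in $\Omega$. Therefore (6) gives
$$\limsup_{n\to\infty}\langle f(p)-p,x_n-p\rangle\le0.\tag{10}$$

**Step 3. Convergence.** By Step 2 and the identity $1-\beta_n-\gamma_n=\delta_n$, we have $e_n=f(x_n)-x_n+o(1)$ and $g_n=\delta_n(x_n-p)+o(1)$. Since $f$ is a contraction,
$$\langle e_n,g_n\rangle=\delta_n\langle f(x_n)-x_n,x_n-p\rangle+o(1)\le\delta_n\big[\langle f(p)-p,x_n-p\rangle-(1-\delta)s_n\big]+o(1).$$
Insert this in (8) and discard the term containing $D_n$. With $t_n=2(1-\delta)\delta_n\alpha_n$, and since $\inf\delta_n>0$, we get
$$s_{n+1}\le(1-t_n)s_n+t_n\left[\frac{\langle f(p)-p,x_n-p\rangle}{1-\delta}+o(1)\right].$$
Here $t_n\to0$ and $\sum t_n=\infty$. By (10) and Lemma 2, $s_n\to0$. □

The second algorithm of [4] differs from the first in one term.

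**Algorithm 2**

Proceed as in Algorithm 1, with (4) replaced by
$$x_{n+1}=\beta_nv_n+\gamma_nh_n+\delta_nT_nz_n.$$

**Theorem 2.** *Under (H1)–(H4), the conclusion of Theorem 1 holds for Algorithm 2.*

**Proof.** The update (4) was used only to obtain (8) and (9). In (8), the term $\beta_ns_n$ becomes $\beta_n\|v_n-p\|^2$, so the last line is unchanged by (7). In (9), there is an extra term $-\beta_n(v_n-x_n)$, which tends to $0$. □

We close with an example showing that (H1)–(H4) are strictly weaker than the hypotheses of [4]. Let $H=\mathbb R^2$, $C=\mathbb R\times[0,\infty)$, $N=1$, and
$$A(a,b)=(0,b),\qquad T_1(a,b)=(a,-2b),\qquad f(a,b)=\left(\tfrac34a+1,\tfrac34b\right).$$
Take $\alpha_n=\sigma_n=\frac1{n+1}$, $\beta_n=0$ and $\gamma_n=\delta_n=\frac12$. Then (H1)–(H4) hold with $\zeta=\frac13$, $\delta=\frac34$ and $\Omega=\mathbb R\times\{0\}$, so Theorems 1 and 2 apply with $x^*=(4,0)$. All five additional conditions of [4] listed after (H4) fail.
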